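# QUEEN DIDO AND THE BADLANDS: AN INVERSE PROBLEM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction. The necessary condition

We first recall the example from which our question arises. In [9, §3], Clarke illustrates his multiplier rule for nondifferentiable inequality constraints with a variant of Dido's problem. A rope of given length is laid along a graph over $[0,1]$, with its ends fixed on the shore. The land beyond a certain distance from the shore (the "badlands") has half the value of the rest. The rule shows that a piecewise-smooth solution consists of circular arcs meeting tangentially, with the radius twice as large in the badlands.

Now let the badlands lie anywhere, and let the rope be closed. Fix $0<\theta<1$, and call a measurable function $w:\mathbf R^n\to[\theta,1]$ a *terrain*. We say that $E$ is a *$\theta$-claim* if, for some terrain, it maximizes $\int_F w$ among the sets of finite volume whose perimeters satisfy $P(F)\le P(E)$. Which shapes are claims?

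For every terrain we have
$$\int_Fw-\int_Ew\ge\theta|F\setminus E|-|E\setminus F|,$$
with equality for the terrain $w_E$ equal to $1$ on $E$ and to $\theta$ elsewhere. Thus $E$ is a $\theta$-claim exactly when

$$\theta|F\setminus E|\le|E\setminus F|\quad\text{whenever }P(F)\le P(E).\tag{1.1}$$

As in Clarke's example, a multiplier rule gives a necessary condition: for some $\lambda>0$, the mean curvature $H$ of the boundary satisfies

$$\theta\lambda\le H\le\lambda\quad\text{a.e.}\tag{1.2}$$

For graphs with fixed ends, this condition is also sufficient. If $x$ is of class $C^{1,1}$ and the graph of $y$ is no longer than that of $x$, the convexity of length gives $\int H(y-x)\,dt\le0$, and the analogue of (1.1) follows. A closed rope is a different matter. The Lagrangian $P(F)-\lambda\int_Fw$ is unbounded below, and in the limiting case $\theta=1$ sufficiency is the isoperimetric theorem itself.

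Our main result (Theorem 1) is a sharp isoperimetric inequality for bodies that need not be round. In every dimension, a convex body whose principal radii of curvature lie between $r$ and $R$ satisfies (1.1) with $\theta=r/R$.

It follows that the connected planar claims are precisely the convex bodies of class $C^{1,1}$ satisfying (1.2), and that there are no other planar claims when $\theta>1/3$ (Theorem 2). For half-value badlands, then, Clarke's ratio of two to one is the only restriction on a convex shape without corners. For $n\ge3$ we characterize the claims when $\theta$ is close to $1$ (Theorem 3). We also show that (1.2) is insufficient, even for convex bodies, when $\theta\le(n-2)/(n-1)$.

Work on isoperimetry with densities usually fixes the density and seeks the solutions; see for example [6], where length is weighted as well. In the inverse direction, every set of finite perimeter minimizes $P(F)-\int_Fg$ for some integrable $g$ [5], and a smooth bounded set satisfies $P(F)\ge P(E)-C|E\triangle F|$ for some $C$ [1]. Neither result produces a positive terrain with prescribed bounds. Figalli and Maggi [13] obtain necessary conditions, among them closeness to a ball, for sets that minimize perimeter at fixed volume up to a small multiple of $|E\triangle F|$.

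The results closest to Theorem 1 concern only competitors contained in a convex body $E$. Stredulinsky and Ziemer [19] study these in the plane, and in higher dimensions under a "great circle" condition. Alter, Caselles and Chambolle [2] show that $E$, if of class $C^{1,1}$, minimizes $P(F)-\lambda|F|$ among its subsets exactly when $\lambda\ge\max\{\operatorname{ess\,sup}H,\ P(E)/|E|\}$. We must go below this threshold, and we must also treat competitors that leave $E$. We know of no earlier statement of Theorem 1, even in the plane.

The results are stated in §2, where the planar characterization is derived from Theorem 1. Examples follow in §3, and Theorems 1 and 3 are proved in §§4 and 5.

## 2. A new isoperimetric inequality

Throughout, $n\ge2$ and $m=n-1$. The closed unit ball of $\mathbf R^n$ is $B$, and $\omega=|B|$. Competing sets have finite volume and finite perimeter, and are identified when they differ by a null set. A *region* is such a set with positive volume. Besides the isoperimetric inequality, we use the standard facts [16]

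$$P(E\cup F)+P(E\cap F)\le P(E)+P(F),\qquad P(F\cap C)\le P(F)\quad(C\text{ convex}).\tag{2.1}$$

Let $\nu$ be the outer normal on the reduced boundary $\partial^*E$. A bounded measurable function $H$ is the *mean curvature* of $E$ if

$$\int_{\partial^*E}\operatorname{div}_\tau X=\int_{\partial^*E}H\,X\cdot\nu\quad\text{for all }X\in C^1_c(\mathbf R^n;\mathbf R^n),\tag{2.2}$$

where $\operatorname{div}_\tau$ is the tangential divergence. On a $C^{1,1}$ boundary, $H$ is the sum of the principal curvatures. A region is *$\theta$-pinched* if it has a mean curvature satisfying (1.2) for some $\lambda>0$.

*Definition.* Let $0<r<R$. A convex body $E$ is an *$(r,R)$-body* if there are compact convex sets $K$ and $L$ such that

$$E=K+rB,\qquad E+L=RB.\tag{2.3}$$

These are the $(r,R)$-convex bodies of [10], and they have $C^{1,1}$ boundaries. For a convex body of class $C^2$, Blaschke's rolling theorem shows that (2.3) is equivalent to all principal curvatures lying in $[1/R,1/r]$; see [17, §3.2].

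**THEOREM 1.** *Let $E$ be an $(r,R)$-body in $\mathbf R^n$. Then every set $F\ne E$ of finite volume with $P(F)\le P(E)$ satisfies*

$$r\,|F\setminus E|<R\,|E\setminus F|.\tag{2.4}$$

*Remark 1.* Thus $E$ is an $(r/R)$-claim, and it is the unique solution for the terrain $w_E$. No convexity, connectedness or proximity to $E$ is required of $F$. The ratio $R/r$ is optimal for all $n$, $r$ and $R$ (§3). When $E$ is a ball, letting $r$ and $R$ tend to its radius gives the classical isoperimetric inequality, which is also used in the proof.

We next establish the form of the multiplier rule that we need.

**PROPOSITION.** *A region that is a $\theta$-claim is $\theta$-pinched.*

*Proof.* For a smooth compactly supported field $X$, let $\delta(X)$ be the left side of (2.2), and set
$$\Gamma(X)=\frac{1+\theta}2\int_{\partial^*E}X\cdot\nu-\frac{1-\theta}2\int_{\partial^*E}|X\cdot\nu|.$$
Let $\phi_t$ be the flow of $X$, and $E_t=\phi_t(E)$. At $t=0$, the derivatives of $P(E_t)$ and $|E_t|$ are $\delta(X)$ and $\int X\cdot\nu$. For smooth $g$ and $t>0$ we have $\|g\circ\phi_{-t}-g\|_1\le te^{Ct}\|X\cdot\nabla g\|_1$. Applying this to mollifications of the indicator of $E$ gives

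$$|E_t\triangle E|\le te^{Ct}\int_{\partial^*E}|X\cdot\nu|.\tag{2.5}$$

Hence $\theta|E_t\setminus E|-|E\setminus E_t|\ge t\Gamma(X)+o(t)$. By (1.1), no $X$ satisfies both $\delta(X)<0$ and $\Gamma(X)>0$.

Since $\delta$ is linear and $\Gamma$ is concave, separation yields $\alpha,\beta\ge0$, not both zero, such that $\alpha\delta\ge\beta\Gamma$. Fields approximating $\nu$ in $L^1(\partial^*E)$ have $\Gamma>0$, so $\alpha>0$. Along cutoffs of the field $x$, the values of $\delta$ tend to $mP(E)\neq0$, so $\beta>0$. Put $\lambda=\beta/\alpha$ and apply the inequality to $\pm X$:
$$\Big|\delta(X)-\lambda\frac{1+\theta}2\int X\cdot\nu\Big|\le\lambda\frac{1-\theta}2\int|X\cdot\nu|.$$
The Hahn–Banach theorem in $L^1(\partial^*E)$ now provides $H$.

In the present setting, "connected" means *indecomposable*: not a disjoint union of two regions whose perimeters add up to that of the whole. Every region is a countable disjoint union of indecomposable components, whose perimeters add up to its own [3]. An indecomposable planar region has a bounded representative whose convex hull has no greater perimeter [12].

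**THEOREM 2.** *Let $E$ be a planar region, and suppose either that $E$ is indecomposable or that $\theta>1/3$. Then $E$ is a $\theta$-claim if and only if it is a $\theta$-pinched convex body of class $C^{1,1}$. In that case it is the unique solution for the terrain $w_E$.*

*Proof.* Let $E$ be such a body, and put $r=1/\lambda$ and $R=1/(\theta\lambda)$. Its support function satisfies $r\le h+h''\le R$, so $h-r$ and $R-h$ are support functions. Thus (2.3) holds and Theorem 1 applies.

Conversely, let $E$ be optimal for a terrain $w$. Let its components $E_i$ have perimeters $p_1\ge p_2\ge\cdots$, and put $p=\sum_{i\ge2}p_i$. Let $C$ be the convex hull of $E_1$, and choose $t\ge0$ so that $F=C+tB$ has perimeter $p_1+p$. Steiner's formula gives
$$4\pi|F\setminus C|=P(F)^2-P(C)^2\ge2p_1p+p^2\ge3\sum_{i\ge2}p_i^2\ge12\pi|E\setminus E_1|.$$
Consequently
$$0\ge\int_Fw-\int_Ew\ge\theta|C\setminus E_1|+(3\theta-1)|E\setminus E_1|.$$
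Under either hypothesis, $E=E_1=C$. The Proposition shows that $E$ is $\theta$-pinched. By (2.2), the unit tangent has distributional derivative $-H\nu$ with respect to arc length, so the boundary is $C^{1,1}$.

Let $E^*$ denote a ball with the same perimeter as $E$. A claim is worth at least as much as $E^*$, and so it satisfies

$$|E|\ge\theta|E^*|.\tag{2.6}$$

When the badlands are only slightly inferior, there are no further conditions.

**THEOREM 3.** *For each $n\ge3$ there is $\theta_n\in(0,1)$ such that the following hold for $\theta_n\le\theta<1$.*

(a) *A region in $\mathbf R^n$ is a $\theta$-claim if and only if it is $\theta$-pinched and satisfies* (2.6).

(b) *A convex body of class $C^{1,1}$ is a $\theta$-claim if and only if it is $\theta$-pinched.*

*Remark 2.* The number $\theta_n$ comes from a compactness argument and is not explicit. Both assertions fail for $\theta\le(n-2)/(n-1)$, as we show next. We do not know whether (b) holds for every larger $\theta$.

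## 3. Examples—the possible shapes of Carthage

*Ellipses.* The radius of curvature of an ellipse with semi-axes $a\ge b$ ranges from $b^2/a$ to $a^2/b$. By Theorem 2, some arrangement of half-value badlands makes the ellipse optimal if and only if $a/b\le\sqrt[3]2$.

*The constant in Theorem 1.* Let $K\subset\mathbf R^n$ be obtained by rotating a Reuleaux triangle of width $R-r$ about an axis of symmetry (for $n=2$, take the triangle itself). Since $K$ has constant width, $E=K+rB$ satisfies (2.3) with $L=-K$. Near the two ends of the axis, $\partial E$ is spherical, with radii $r$ and $R$. By the Proposition, (1.1) fails for every $\theta>r/R$.

*Two oases.* Let $E$ consist of two unit discs at a distance greater than $2\pi$. Let $w=1$ on $E$ and $w=1/3$ elsewhere. The components of a competitor have perimeters $2\pi s_i$ with $\sum s_i\le2$. Each has diameter at most $2\pi$, and so meets at most one disc. Its value is therefore at most
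$$\pi\min\{s_i^2,\ (2+s_i^2)/3\}\le\pi s_i .$$
The total is at most $2\pi$, which is the value of $E$. Thus $E$ is a $\theta$-claim for all $\theta\le1/3$, and the threshold in Theorem 2 is exact.

*A capsule.* Let $n\ge3$ and $\theta\le(n-2)/(n-1)$, and let $E$ be the sum of $B$ and a segment. Its mean curvature takes the values $n-2$ and $n-1$, so $E$ is $\theta$-pinched. As the length of the segment grows from zero, $|E|/|E^*|$ varies continuously from $1$ towards $0$. Choose the length for which $|E|=\theta|E^*|$, and place $E^*$ so that it overlaps $E$. Then
$$\theta|E^*\setminus E|-|E\setminus E^*|=(1-\theta)|E\cap E^*|>0,$$
and $E$ is not a claim. In particular, for half-value badlands, condition (1.2) suffices for convex bodies in the plane but not in space.

## 4. Proof of Theorem 1

If $E$ is a ball, then $|F\setminus E|\le|E\setminus F|$, and (2.4) follows. We assume from now on that it is not.

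By (2.3), $K+L=(R-r)B$. Each face of a ball is a single point, so the same is true of $K$. Since $K$ is not itself a point, it lies in no hyperplane, and therefore has interior points.

For $t>0$, set
$$\Phi_t(G)=P(G)-\frac mt|G|,\qquad\Phi=\Phi_1.$$
A set of volume $\omega t^n$ satisfies $\Phi_t(G)\ge\Phi_t(tB)=\omega t^m$. The case $t=r$ of the following lemma is due to Chernov, Drach and Tatarko [7].

**LEMMA 1.** *For $t=r$ and for $t=R$, we have $\Phi_t(E)\le\omega t^m$.*

*Proof.* Scale so that $t=1$. Then $E=B+M$ or $B=E+M$ for a compact convex set $M$. Consider the mixed volumes $V_j=V(E[j],B[n-j])$. By multilinearity,
$$V_{j+1}-2V_j+V_{j-1}=V(M,M,E[j-1],B[m-j])\ge0\qquad(1\le j\le m).$$
The sequence is convex, so $P(E)=nV_m\le V_0+mV_n=\omega+m|E|$.

We shall compare $E$ separately with its subsets and its supersets, and for this we need some regularity theory. A set $G$ is *almost minimizing* in an open set $U$ if, for some $\Lambda$ and $\varepsilon>0$,
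$$P(G)\le P(G')+\Lambda|G\triangle G'|$$
whenever $G\triangle G'$ is compactly contained in the intersection of $U$ with a ball of radius $\varepsilon$. Write $\partial G$ for the closure of $\partial^*G$. The following facts then hold in $U$; see [16, Part III] and [18, §§36–37].

(R1) The regular part $\partial^*G$ is a $C^{1,\alpha}$ hypersurface, relatively open in $\partial G$. The singular set $S=U\cap\partial G\setminus\partial^*G$ is empty for $n\le7$, and otherwise has dimension at most $n-8$.

(R2) In a ball of small radius $t$, contained in $U$ and centred on $\partial G$, the set $G$ has volume at least $ct^n$ and perimeter at most $Ct^m$. The constants are uniform.

(R3) A point of $\partial G$ at which $G$ has a supporting hyperplane is regular. (Its tangent cones are minimizing and lie in a half-space.)

(R4) The set $G$ has a mean curvature with $|H|\le\Lambda$, by (2.5). By elliptic regularity, $\partial^*G$ is locally a $W^{2,2}$ graph.

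Now let $U$ be either the interior or the complement of $E$. Suppose that $G$ is bounded, and that it minimizes $\Phi$ under modifications of sufficiently small volume with compact support in $U$. Then $\Sigma=\partial^*G\cap U$ is smooth and has mean curvature $m$. Its second fundamental form satisfies $|A|^2\ge m$, with equality only where all principal curvatures equal $1$. With $J=\Delta+|A|^2$, we have on $\Sigma$ the usual identities

$$\Delta x=-m\nu,\qquad J\nu=0,\qquad J(x\cdot\nu)=m.\tag{4.1}$$

**LEMMA 2.** *In this situation, the following hold.*

(a) *Every bounded, locally Lipschitz function $\zeta$ on $\Sigma$ that vanishes near $\partial E$ satisfies*

$$\int_\Sigma|A|^2\zeta^2\le\int_\Sigma|\nabla\zeta|^2.\tag{4.2}$$

(b) *Let $u$ be positive, bounded and locally Lipschitz on $\Sigma$. Suppose that $u\to0$ as $\operatorname{dist}(x,\partial E)\to0$, and that $\int_\Sigma|A|^2u^2<\infty$. If $Ju\ge q$ weakly, where $q\ge0$ is continuous, then $q=0$.*

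*Proof.* For compactly supported $\zeta$, (4.2) is the nonnegativity of the second variation of $\Phi$.

Given $\delta>0$, the points of $S$ at distance at least $\delta$ from $\partial E$ form a compact set. By (R1), it can be covered by finitely many balls centred on it, with radii $t_i<1/k$ and $\sum t_i^{m-2}<1/k$. Let $\eta_k$ be the minimum of the radial piecewise linear cutoffs that vanish on these balls and equal $1$ outside their doubles. (If the set is empty, take $\eta_k=1$.) Then $\eta_k\to1$ on $\Sigma$, and $\int_\Sigma|\nabla\eta_k|^2\to0$ by (R2). For suitable $\delta$, the function $\eta_k\zeta$ has compact support in $\Sigma$. Fatou's lemma now gives (a).

For (b), put $\zeta=(u-\varepsilon)_+$. Apply (4.2) to $\eta_k\zeta$, and test $Ju\ge q$ with $\eta_k^2\zeta$. In view of the identity
$$|\nabla(\eta_k\zeta)|^2=\nabla u\cdot\nabla(\eta_k^2\zeta)+\zeta^2|\nabla\eta_k|^2,$$
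we obtain
$$\int q\,\eta_k^2\zeta\le\int\zeta^2|\nabla\eta_k|^2+\int|A|^2\varepsilon\zeta .$$
Let $k\to\infty$ and then $\varepsilon\to0$. Since $\varepsilon\zeta\le u^2$, the last integral tends to zero by dominated convergence. Thus $\int qu=0$.

The functions $u$ that we use are maxima of compact families of smooth functions $u_c$. Such a maximum is semiconvex in local coordinates. It is therefore twice differentiable almost everywhere, and its distributional Laplacian dominates its pointwise Laplacian. At a point of twice differentiability,

$$\Delta u\ge\Delta u_c\quad\text{for any }c\text{ attaining the maximum.}\tag{4.3}$$

The individual functions $u_c$ in the next proof are those of Barbosa and do Carmo [4]. The device of maximizing such functions over a second point before applying stability appears in [11].

**LEMMA 3.** *If $G\subset E$, $G\ne E$ and $|G|>\omega r^n$, then $\Phi_r(G)>\Phi_r(E)$.*

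*Proof.* Scale so that $r=1$. By compactness, $\Phi$ attains its minimum over the subsets of $E$ with volume at least $\omega$. By Lemma 1, a set of volume exactly $\omega$ does no better than $E$. It therefore suffices to show that every minimizer $G$ with $|G|>\omega$ equals $E$.

Suppose that such a minimizer differs from $E$, and let $U$ be the interior of $E$. Since $U$ is connected, $\Sigma$ is nonempty.

If $G'$ is a small modification of $G$, then $G'\cap E$ is admissible. By (2.1),
$$P(G)\le P(G'\cap E)+m\big(|G|-|G'\cap E|\big)\le P(G')+m|G\triangle G'|.$$
Thus $G$ is almost minimizing in all of $\mathbf R^n$. By (R3), every point of $\partial G\cap\partial E$ is regular, and the normals of $G$ and $E$ agree there. In particular, $S$ is a compact subset of $U$. Using (R4) near $\partial E$ and (4.2) elsewhere, we find that $\int_\Sigma|A|^2<\infty$.

Define
$$u_c=1-(x-c)\cdot\nu,\qquad u=\max_{c\in K}u_c=h_E(\nu)-x\cdot\nu,$$
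where $h_E$ is the support function of $E$. The function $u$ is bounded, and it is positive on $\Sigma$ because $\Sigma\subset U$. It tends to zero at $\partial E$ because the normals agree there. By (4.1), $Ju_c=|A|^2-m$, and so (4.3) gives
$$Ju\ge|A|^2-m\ge0.$$
Lemma 2 now yields $|A|^2=m$. Hence $x-\nu$ is locally constant on $\Sigma$.

Fix a component $\Sigma'$ of $\Sigma$. It is an open subset of a unit sphere $T=c+\partial B$, and $\nu=x-c$ on it. If $c\in K$, let
$$Z=\{x\in T:(x-c)\cdot(k-c)\le0\text{ for all }k\in K\};$$
otherwise let $Z$ be empty. Then $Z\subset\partial E$, so $\Sigma'$ does not meet $Z$.

Conversely, let $x\in\partial E$ be a limit point of $\Sigma'$. The outer normal of $E$ at $x$ is then $x-c$. Since $E=K+B$, the point $c$ belongs to $K$ and maximizes $k\cdot(x-c)$ over $K$. Thus $x\in Z$. It follows that $\Sigma'$ is both open and closed in $T\setminus(Z\cup S)$.

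The set $Z$ is closed and spherically convex. Because $K$ has interior points, $Z$ lies in an open hemisphere. Hence $T\setminus Z$ is connected and contains a closed cap $D$ larger than a hemisphere. By (R1), removing $S$ does not disconnect $T\setminus Z$. Therefore $\Sigma'=T\setminus(Z\cup S)$, and $D\subset\Sigma'\cup S$ is a compact subset of $U$.

The first Dirichlet eigenvalue of $D$ is less than that of a hemisphere, which is $m$. Its eigenfunction, extended by zero, contradicts (4.2).

**LEMMA 4.** *If $G\supset E$, $G\ne E$ and $|G|<\omega R^n$, then $\Phi_R(G)>\Phi_R(E)$.*

*Proof.* Scale so that $R=1$. We first show that $\Phi$ attains its minimum over the supersets of $E$ with volume at most $\omega$. A minimizing sequence $G_j$ has bounded perimeters, so we may assume that it converges locally in measure to an admissible set $G$.

Every set $D$ with $|D|\le\omega$ satisfies $P(D)\ge n|D|$. Apply this, through the coarea formula, to the function $\min\{1,(|x|-t)_+\}\,1_{G_j}$. With $a_j(t)=|G_j\cap\{t<|x|<t+1\}|$, we get
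$$P(G_j;\{|x|>t\})+a_j(t)\ge n|G_j\setminus(t+1)B|.$$
Consequently
$$\Phi(G_j)\ge P(G_j;\{|x|<t\})-m|G_j\cap(t+1)B|-a_j(t).$$
Letting $j\to\infty$ and then $t\to\infty$ shows that $G$ is a minimizer.

As before, Lemma 1 reduces the proof to showing that every minimizer $G$ with $|G|<\omega$ equals $E$. Suppose not, and let $U=\mathbf R^n\setminus E$. Then $\Sigma$ is nonempty. Also $G$ is bounded, by (R2) and the finiteness of its volume.

By (2.3), $E=\{x:x+L\subset B\}$. Thus $\varrho(x)=\max_{c\in L}|x+c|$ equals $1$ on $\partial E$ and exceeds $1$ in $U$. Put
$$u_c=\tfrac12(|x+c|^2-1),\qquad u=\max_{c\in L}u_c=\tfrac12(\varrho^2-1).$$
The gradient of $u$ is bounded on $\Sigma$. Applying (4.2) to $(u-\varepsilon)_+$ and letting $\varepsilon\to0$ therefore shows that $\int|A|^2u^2<\infty$.

By (4.1), $\Delta u_c=m-m(x+c)\cdot\nu\ge m(1-|x+c|)$. Using (4.3) and $|A|^2\ge m$, we obtain
$$Ju\ge m(1-\varrho)+\frac m2(\varrho^2-1)=\frac m2(\varrho-1)^2>0.$$
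This contradicts Lemma 2.

The volume restrictions in Lemmas 3 and 4 leave out some competitors. To treat these, let $\rho$ be the radius of $E^*$. The body $E$ strictly contains a ball of radius $r$ and is strictly contained in one of radius $R$. Hence

$$r<\rho<R,\qquad\omega r^n<|E|<\omega R^n.\tag{4.4}$$

**LEMMA 5.** *We have*

$$r(|E^*|-\omega r^n)<R(|E|-\omega r^n),\tag{4.5}$$

$$r(\omega R^n-|E|)<R(\omega R^n-|E^*|).\tag{4.6}$$

*Proof.* Let $t$ be $r$ or $R$. Since $P(E)=n\omega\rho^m$, Lemma 1 reads
$$m(|E|-\omega t^n)\ge n\omega t(\rho^m-t^m).$$
The inequality of the arithmetic and geometric means gives $n\rho t^m\le\rho^n+mt^n$, that is, $m(\rho^n-t^n)\le n\rho(\rho^m-t^m)$. Together these yield
$$t(|E^*|-\omega t^n)\le\rho(|E|-\omega t^n).$$
Both assertions now follow from (4.4).

We can now prove (2.4). Let $F\ne E$ and $P(F)\le P(E)$, so that $|F|\le|E^*|$.

Case 1: $|E\cap F|=\omega r^n-s$ with $s\ge0$. By (4.5),
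$$r|F\setminus E|\le r(|E^*|-\omega r^n+s)<R(|E|-\omega r^n+s)=R|E\setminus F|.$$

Case 2: $|E\cup F|=\omega R^n+s$ with $s\ge0$. By (4.6),
$$r|F\setminus E|=r(\omega R^n+s-|E|)<R(\omega R^n+s-|E^*|)\le R|E\setminus F|.$$

Case 3: $|E\cap F|>\omega r^n$ and $|E\cup F|<\omega R^n$. At least one of these two sets differs from $E$. By (2.1) and Lemmas 3 and 4,
$$\begin{aligned}0\ge P(F)-P(E)&\ge[P(E\cup F)-P(E)]+[P(E\cap F)-P(E)]\\&>\frac mR|F\setminus E|-\frac mr|E\setminus F|.\end{aligned}$$
This proves Theorem 1.

## 5. Proof of Theorem 3

Necessity was shown in §2. For sufficiency we combine a penalization in the manner of [1; 8] with an expansion about the sphere of the kind used by Fuglede [14]. The point needing care is that translations lie in the kernel of the second variation but do not preserve the terrain.

For a positive $C^1$ function $f$ on $\partial B$, let
$$D(f)=\{ty:y\in\partial B,\ 0\le t\le(nf(y))^{1/n}\}.$$
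In these coordinates, with integrals taken over $\partial B$,

$$|D(g)\setminus D(f)|=\int(g-f)_+,\qquad P(D(f))=\int\sqrt{(nf)^{2m/n}+(nf)^{-2/n}|\nabla f|^2}.\tag{5.1}$$

**LEMMA 6.** *Let the regions $D_j$ have uniformly bounded mean curvatures, with $|D_j|\to\omega$ and $P(D_j)\to n\omega$. Then, after translations, $D_j=D(f_j)$ for large $j$, where $f_j\to1/n$ in $C^1$.*

*Proof.* By the stability of the isoperimetric inequality [15], we may translate so that $|D_j\triangle B|\to0$. Since the perimeters converge, Reshetnyak's continuity theorem shows that the reduced boundaries converge as varifolds to $\partial B$, with multiplicity one and no loss of mass. The monotonicity formula gives Hausdorff convergence of their closures. By Allard's theorem, these closures are eventually graphs over $\partial B$ of functions tending to zero in $C^1$ [18, §§17, 24].

**LEMMA 7.** *Let $\theta_j\to1$ with $\theta_j<1$, and let $E_j$ be $\theta_j$-pinched regions with $|E_j|/|E_j^*|\to1$. Then $E_j$ is a $\theta_j$-claim for all large $j$.*

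*Proof.* Suppose, after passing to a subsequence, that no $E_j$ is a $\theta_j$-claim. Scale and translate so that $|E_j|=\omega$ and $|E_j\triangle B|\to0$.

Let $\lambda_j$ be the constant in (1.2). In (2.2), take a fixed field equal to $x$ near $B$. The left side is bounded, and the right side is $\lambda_j(n\omega+o(1))$. Hence the $\lambda_j$ are bounded, and Lemma 6 gives $E_j=D(f_j)$. The same identity then shows that $\lambda_j\to m$.

Define
$$V_j(F)=|F\cap E_j|+\theta_j|F\setminus E_j|,\qquad\Psi_j(F)=P(F)+2n(\omega-V_j(F))_+ .$$
Take a set violating (1.1), intersect it with a large ball, and shrink it slightly. This gives a bounded set $F$ with $V_j(F)\ge\omega$ and $P(F)<P(E_j)$. Let $F_j$ minimize $\Psi_j$ among the subsets of a ball containing $F$. Then

$$\Psi_j(F_j)<P(E_j).\tag{5.2}$$

By (2.1), $F_j$ is almost minimizing in $\mathbf R^n$ with $\Lambda=2n$, so its mean curvature is bounded by $2n$. Since $V_j(F_j)\le|F_j|$ and $P(F_j)\ge n\min\{|F_j|,\omega\}$, (5.2) implies $\liminf|F_j|\ge\omega$. Together with (5.2) and the isoperimetric inequality, this gives $|F_j|\to\omega$ and $P(F_j)\to n\omega$. Thus Lemma 6 applies to $F_j$.

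Replace $F_j$ by a translate minimizing $|F_j\triangle E_j|$. This does not decrease $V_j$, so (5.2) persists. The new position differs by $o(1)$ from that given by Lemma 6. Hence $F_j=D(f_j+u_j)$, with $u_j\to0$ in $C^1$.

We now drop the index and write $\|\cdot\|$ for the $W^{1,2}(\partial B)$ norm. The first variation of the perimeter in (5.1) in the direction $u$ is $\int Hu$, where $H$ is transported radially to $\partial B$. To see this, take $X=u(x/|x|)\,x/|x|^n$ near $\partial B$ in (2.2). The Hessian of the integrand converges uniformly to its value at $(f,\nabla f)=(1/n,0)$. Taylor's formula therefore gives
$$P(F)-P(E)=\int Hu+\tfrac12Q(u)+o(\|u\|^2),\qquad Q(u)=\int(|\nabla u|^2-mu^2).$$

Put $\gamma=V(F)-\omega=\int(\theta u_+-u_-)$. By (1.2), $\int Hu\ge\lambda\gamma$. For large $j$ we have $\lambda\gamma+2n\gamma_-\ge|\gamma|/2$, and so (5.2) becomes

$$|\gamma|+Q(u)<o(\|u\|^2).\tag{5.3}$$

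In particular, $u\ne0$ and $\gamma=O(\|u\|^2)$.

Write $u=u_0+z\cdot y+u_2$, where $u_0$ is constant and $u_2$ is orthogonal to the affine functions. Since $\int u=\gamma+(1-\theta)\int u_+$, we have $u_0=o(\|u\|)$.

It remains to control $z$, which tends to zero. The sets $F-sz$, for $0\le s\le1$, are uniformly $C^1$-close to $B$. The derivative of their radial functions with respect to $s$ is $-z\cdot\nu/(y\cdot\nu)=-z\cdot y+o(|z|)$. Thus
$$F-z=D\big(f+u-z\cdot y+o(|z|)\big),$$
with an error uniform in $y$. Our choice of translate now gives $\|u\|_1\le\|u-z\cdot y\|_1+o(|z|)$. By the triangle inequality,
$$\|z\cdot y\|_1\le2\|u_0+u_2\|_1+o(|z|).$$
It follows that $|z|\le C(|u_0|+\|u_2\|)$, and hence that $\|u\|\le C\|u_2\|$.

On the orthogonal complement of the affine functions, the eigenvalues of $-\Delta$ are at least $2n>m$. Therefore, for large $j$,
$$Q(u)=Q(u_2)-m\int u_0^2\ge c\|u\|^2$$
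with a fixed $c>0$. This contradicts (5.3).

If (a) failed for values of $\theta$ arbitrarily close to $1$, the counterexamples would contradict Lemma 7. Assertion (b) follows in the same way from the next lemma.

**LEMMA 8.** *Let $n\ge3$. As $\theta\to1$, we have $|E|/|E^*|\to1$ uniformly over the $\theta$-pinched convex bodies of class $C^{1,1}$.*

*Proof.* Scale so that $\lambda=m$. Let $\sigma_k$ be the $k$th elementary symmetric mean of the principal curvatures, so that $\sigma_0=1$ and $\theta\le\sigma_1\le1$. We use Minkowski's formulas $\int_{\partial E}\sigma_{k-1}=\int_{\partial E}\sigma_k\,x\cdot\nu$; see [17].

Place the origin at the centre of a largest inscribed ball, of radius $t$. Integrating the perimeters of the inner parallel bodies gives $|E|\le tP(E)$. Hence
$$P(E)=\int\sigma_1\,x\cdot\nu\le n|E|\le ntP(E),$$
and so $x\cdot\nu\ge t\ge1/n$. Since $\sigma_2\le\sigma_1^2\le\sigma_1$, we obtain
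$$\frac1n\int(\sigma_1^2-\sigma_2)\le\int(\sigma_1-\sigma_2)\,x\cdot\nu=\int(1-\sigma_1)\le(1-\theta)P(E).$$

The quantity $\sigma_1^2-\sigma_2$ is a positive multiple of the sum of the squared differences of the principal curvatures. These curvatures therefore tend to $1$ in measure with respect to normalized surface area. Consequently $n\omega=\int\sigma_m\ge(1-o(1))P(E)$. Using $|E|\ge P(E)/n$ once more, we conclude that
$$1\ge|E|/|E^*|\ge\big(n\omega/P(E)\big)^{1/m}\ge1-o(1).$$
This proves the lemma, and with it Theorem 3.
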